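# Controlled Sequential Monte Carlo without a Contraction Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controlled sequential Monte Carlo learns its proposal distributions by alternating a forward particle sweep with a backward sequence of regressions. The known convergence theorem for this iteration assumes that the random update is a contraction. We replace that assumption with conditions on the model and the function classes. Suppose that the model is strongly mixing and that the classes approximate the optimal value functions within $\varepsilon$. If $\varepsilon$ is below a threshold that does not depend on the horizon $T$, and $N\geq C\log(T+2)$ particles are used, then the policies reach equilibrium in total variation after $O(1+(T+\log N)/\log(1/\varepsilon))$ iterations from any initialization. They fluctuate around a unique fixed point on the scale $\varepsilon/\sqrt N$, uniformly in time, and their invariant distribution satisfies a central limit theorem. A three-state model shows that the number of iterations is sharp jointly in $T$, $N$ and $\varepsilon$, that a threshold on $\varepsilon$ is needed, and that the contraction assumption can fail where our results apply.

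**Keywords**: Feynman–Kac models, twisted particle filters, approximate dynamic programming, mixing times, coupling.

## 1 Introduction

The accuracy of a sequential Monte Carlo (SMC) method depends heavily on its proposal distributions. The best proposals are determined by a backward recursion that can rarely be solved. A successful strategy is to approximate this recursion by regression on simulated points, simulate again with the improved proposals, and repeat. It was developed for importance sampling in [13], combined with resampling in [15, 5], and extended to general Feynman–Kac models by Heng, Bishop, Deligiannidis and Doucet [7] under the name of controlled SMC.

Theorem 2 of [7] describes the Markov chain of policies that this procedure generates. It gives geometric convergence in the Prohorov metric and shows that the invariant distribution lies within $O(N^{-1/2})$ of a fixed point of the idealized algorithm. Its central hypothesis, Assumption A5, is that the update is Lipschitz in the current policy when the random numbers are held fixed, with a mean Lipschitz constant below one. This is examined in [7] for a model with a single time step, and the dependence of the conclusions on the horizon is left open. More recent experiments [12] show that the method can be sensitive to its initialization. We know of no subsequent result that bounds the number of iterations of the interacting particle algorithm in terms of the model.

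Two related problems are better understood. With a single time step, the idealized algorithm is the least squares iteration for variational inference studied in [14, 10]. In discounted control, van der Laan and Kallus [9] show that soft fitted $Q$-iteration contracts locally when its regressions are weighted by the occupancy measure of a nearly optimal policy, extending an idea from [16]. They obtain global convergence by annealing a temperature, and they work with independent batches of data.

This article makes three contributions. Firstly, Theorem 1 shows that the idealized algorithm converges globally, without annealing or damping, once the optimal value functions are approximated within a small constant $\varepsilon$. Accuracy spreads backwards from the terminal time, by order $\log(1/\varepsilon)$ time steps per iteration. Secondly, Theorem 2, our main result, treats the particle algorithm. It gives convergence in total variation, a bound on the mixing time, and an error of order $\varepsilon/\sqrt N$ uniformly in time, without Assumptions A4–A6 of [7]. Theorem 3 identifies the limiting fluctuations. Thirdly, Theorem 4 gives matching lower bounds. In particular, the number of iterations can grow linearly with the horizon, even for a strongly mixing model with very accurate function classes.

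Our local contraction estimate follows the idea of [16, 9]. Our coupling of particle systems combines the Hellinger argument of Karjalainen, Lee, Singh and Vihola [8], the weighted metric of Hairer and Mattingly [6], and path coupling [1]. We assume multinomial resampling, bounded policies and strong mixing. Like the theorem that we improve, the results are therefore aimed at compact state spaces, and they do not cover the Gaussian applications in [7].

Section 2 describes the algorithm, Section 3 states the convergence results, and Section 4 presents the example. Proofs are collected in the appendices.

## 2 Models and controlled sequential Monte Carlo

### 2.1 Notation

We write $[n:m]=\{n,\ldots,m\}$. For a bounded function $f$, we denote its supremum norm by $\|f\|_\infty$ and its oscillation by
$$\|f\|=\sup f-\inf f.$$
Total variation distance is $\|\nu-\tilde\nu\|_{\rm tv}=\sup_A|\nu(A)-\tilde\nu(A)|$.

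The state space $\mathsf X$ is Polish. We set $\mathsf E_0=\mathsf X$ and $\mathsf E_t=\mathsf X^2$ for $t\geq1$, with points $(x_{t-1},x_t)$. A function of $x_t$ is also regarded as a function on $\mathsf E_t$. For a Markov kernel $M$ and a function $f$ on $\mathsf X^2$, we write $M(f)(x)=\int f(x,y)M(x,\mathrm dy)$. We let $M^f(x,\mathrm dy)$ be the Markov kernel proportional to $e^{-f(x,y)}M(x,\mathrm dy)$.

### 2.2 Feynman–Kac models and optimal policies

An initial distribution $\mu$, kernels $(M_t)_{t\in[1:T]}$ and positive potentials $G_t$ on $\mathsf E_t$, with $\log G_t$ bounded, define the probability measure
$$\mathbb P(\mathrm dx_{0:T})=Z^{-1}\mu(\mathrm dx_0)G_0(x_0)\prod_{t=1}^TM_t(x_{t-1},\mathrm dx_t)G_t(x_{t-1},x_t).$$
Let $\eta_t$ be the terminal marginal of the same model with horizon $t$. The Bellman maps are
$$B_tf=-\log G_t-\log M_{t+1}(e^{-f})\quad(t<T),\qquad B_Tf=-\log G_T.\tag{1}$$
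The optimal value functions satisfy $V_t^*=B_tV^*_{t+1}$. Functions indexed by $T+1$ are zero throughout. We identify a policy $\psi=(\psi_t)$ with $V=(-\log\psi_t)$, and regard each $V_t$ as defined up to an additive constant.

### 2.3 Twisted sequential Monte Carlo

Given a policy $V$, define
$$Q_tf=G_{t-1}e^{V_{t-1}}M_t(e^{-V_t}f),\qquad \Phi_t(\nu)(f)=\frac{\nu(Q_tf)}{\nu(Q_t1)},\qquad t\in[1:T].\tag{2}$$
The twisted SMC method with multinomial resampling generates clouds $\xi_t\in\mathsf E_t^N$ with empirical measures $\nu_t^N$. For $t\geq1$, each particle records its parent's position and its own. The particles at time $0$ are independent with law $\nu_0^V\propto e^{-V_0}\mu$. Given the past, those at time $t$ are independent with law $\Phi_t(\nu_{t-1}^N)$. We use the convention $\Phi_0(\nu^N_{-1})=\nu_0^V$.

By induction, the limiting measures $\nu_t^V=\Phi_t(\nu_{t-1}^V)$ satisfy
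$$\nu_t^V(\mathrm dx,\mathrm dy)\propto e^{-V_t(x,y)}\eta_{t-1}(\mathrm dx)M_t(x,\mathrm dy).\tag{3}$$
Thus $\nu_t^V$ depends on the policy only through $V_t$. The usual unbiased estimator of $Z$ is
$$Z^N=\mu(e^{-V_0})\,\nu_T^N(G_Te^{V_T})\prod_{t=0}^{T-1}\nu_t^N(Q_{t+1}1).\tag{4}$$

### 2.4 Policy refinement

Let $\mathsf F_t$ be a finite-dimensional linear space of bounded functions on $\mathsf E_t$ that contains the constants. Write $P_\nu g$ for the least squares fit of $g$ in $\mathsf F_t$ under a probability measure $\nu$, which we call the design. Given designs $\nu=(\nu_t)_{t\in[0:T]}$, approximate dynamic programming returns $V'=\mathcal A(\nu)$, where
$$V'_t=P_{\nu_t}B_tV'_{t+1},\qquad t=T,\ldots,0.\tag{5}$$
Algorithm 2 of [7] fits the increment $V_t'-V_t$ to the response $B_tV'_{t+1}-V_t$. This is the same as (5), because $V_t\in\mathsf F_t$.

As suggested in the supplement of [7], we truncate the estimators. Fix $R>0$. If a fit in (5) is not unique, it is replaced by zero. If its oscillation exceeds $R$, it is rescaled to have oscillation $R$. Policies then belong to the compact convex set
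$$\Theta=\{V:V_t\in\mathsf F_t,\ \|V_t\|\leq R\text{ for all }t\}.$$
We use the distances $d(V,W)=\sum_t\|V_t-W_t\|$ and $d_\infty(V,W)=\max_t\|V_t-W_t\|$.

Controlled SMC is the Markov chain $(V^{(i)})_{i\geq0}$ that runs the $V^{(i)}$-twisted SMC method and sets $V^{(i+1)}=\mathcal A(\nu^N)$. We write $\mathcal K_N$ for its kernel and $\pi^{(i)}$ for the law of $V^{(i)}$. The idealized algorithm iterates $F(V)=\mathcal A(\nu^V)$. With bounded policies, qualitative ergodicity needs no further assumption.

**Proposition 1.** *For every $N$, the kernel $\mathcal K_N$ has a unique invariant distribution $\pi_N$, and $\|\pi^{(i)}-\pi_N\|_{\rm tv}\leq(1-e^{-2RN(T+1)})^i$.*

This rate is too slow to be informative. We therefore study the mixing time
$$\tau_N=\min\Big\{i\geq1:\sup_{V\in\Theta}\|\mathcal K_N^i(V,\cdot)-\pi_N\|_{\rm tv}\leq1/4\Big\}.$$
By submultiplicativity, $\|\pi^{(i)}-\pi_N\|_{\rm tv}\leq2^{-\lfloor i/\tau_N\rfloor}$ for all $i$.

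## 3 Analysis

### 3.1 Policy learning

We impose the following conditions for all $t$.

**[H1]** There are probability measures $\lambda_t$, with $\lambda_0=\mu$, such that $M_t(x,\mathrm dy)=m_t(x,y)\lambda_t(\mathrm dy)$. The functions $m_t$ and $G_t$ take values in $[\kappa^{-1},\kappa]$.

**[H2]** Every $f\in\mathsf F_t$ satisfies $\|f\|_\infty\leq\Lambda\|f\|_{L^2(\omega_t)}$, where $\omega_0=\lambda_0$ and $\omega_t=\lambda_{t-1}\otimes\lambda_t$.

**[H3]** We have $R\geq\|V_t^*\|+1$, and some $\bar V_t\in\mathsf F_t$ satisfies $\|\bar V_t-V_t^*\|\leq\varepsilon$, where $\varepsilon>0$.

Assumption H1 is the usual strong mixing condition [4, 8]. It implies $\|V_t^*\|\leq6\log\kappa$, so $R$ can be chosen independently of $T$. Assumption H2 holds for a bounded number of uniformly bounded basis functions whose Gram matrices are uniformly positive definite. Assumption H3 asks the classes to approximate only the optimal value functions.

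**Throughout, the positive constants $c$, $C$, $\delta$ and $\varepsilon_0$ depend only on $(\kappa,\Lambda,R)$.** The values of $c$ and $C$ may change between occurrences.

**Theorem 1.** *Assume H1–H3 with $\varepsilon\leq\varepsilon_0$. There are $\delta\in(0,1)$ and an integer $I_0\leq C(1+T/\log(1/\varepsilon))$ such that $F^{I_0}$ maps $\Theta$ into*
$$\mathcal N=\{V\in\Theta:d_\infty(V,V^*)\leq\delta\}.$$
*Moreover, $F(\mathcal N)\subset\mathcal N$ and*
$$d_\infty(F(V),F(W))\leq C\varepsilon\,d_\infty(V,W),\qquad V,W\in\mathcal N.$$
*Consequently $F$ has a unique fixed point $V^\infty\in\Theta$. It attracts every initial policy and satisfies $d_\infty(V^\infty,V^*)\leq C\varepsilon$.*

The contraction factor is proportional to $\varepsilon$ because the current policy enters (5) only through the design. A change of design moves a least squares fit by an amount proportional to its residual.

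### 3.2 Iterated approximate dynamic programming

The initial phase of $I_0$ iterations can be shortened under a stronger approximation condition, known in the control literature as a small inherent Bellman error [11].

**[H4]** For every $t$ and every $f\in\mathsf F_{t+1}$ with $\|f\|\leq R$, some $g\in\mathsf F_t$ satisfies $\|B_tf-g\|\leq\varepsilon$.

**Theorem 2.** *Assume H1–H3 with $\varepsilon\leq\varepsilon_0$, and let $N\geq C\log(T+2)$. Take any $V^{(0)}\in\Theta$ and set $J=I_0$. One may instead take $J=0$ if $V^{(0)}\in\mathcal N$, or $J=1$ if H4 holds. The following statements hold for all $i\geq0$.*

1. *The law of the policy satisfies*
$$\|\pi^{(J+1+i)}-\pi_N\|_{\rm tv}\leq C\sqrt N\,(T+1)(C\varepsilon)^i+e^{-cN}.\tag{6}$$
*In particular,*
$$\tau_N\leq C\left(1+\frac{T+\log N}{\log(1/\varepsilon)}\right).\tag{7}$$
*Under H4, $T$ can be replaced by $\log(T+1)$ in (7).*

2. *The distance to the fixed point satisfies*
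$$\max_{t\in[0:T]}\mathbb E\big[\|V_t^{(J+i)}-V_t^\infty\|^2\big]^{1/2}\leq C(C\varepsilon)^i+\frac{C\varepsilon}{\sqrt N}+e^{-cN}.\tag{8}$$

3. *With probability at least $1-e^{-cN}$, the policy $V=V^{(J+1+i)}$ satisfies $d_\infty(V,V^*)\leq C\varepsilon$, and a further run with this policy gives*
$$\operatorname{Var}(Z^N/Z\mid V)\leq\exp\{C\varepsilon^2(T+1)/N\}-1.\tag{9}$$

*Statements 2 and 3 also hold for $V\sim\pi_N$, with the first term of (8) omitted.*

Since total variation dominates the Prohorov metric, the first statement strengthens the geometric convergence in [7, Theorem 2] and quantifies its rate. The second makes the $N^{-1/2}$ bound uniform in time and shows that it scales with the approximation error. Potentials and policies may depend on both $x_{t-1}$ and $x_t$, as they do for static models.

The proof does not compare two runs driven by common random numbers. It constructs a coupling in which two particle systems that have been separated by a change of policy coalesce again, at a rate independent of $N$ and $T$.

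### 3.3 Limit theorems

Theorem 1 of [7] is a central limit theorem for one update from a fixed policy. The next result describes the equilibrium of the whole iteration. We regard policies as vectors in a finite-dimensional space.

**Theorem 3.** *Fix a model satisfying H1–H3 with $\varepsilon\leq\varepsilon_0$, and let $D$ be the Jacobian of $F$ at $V^\infty$. If $V'\sim\mathcal K_N(V^\infty,\cdot)$, then $\sqrt N(V'-V^\infty)$ has a centred Gaussian limit as $N\to\infty$. Call its covariance $\Gamma$. If $V\sim\pi_N$, then $\sqrt N(V-V^\infty)$ converges in distribution to a centred Gaussian vector with covariance*
$$\sum_{j=0}^\infty D^j\,\Gamma\,(D^j)^{\top}.$$

The series converges because $D$ has norm at most $C\varepsilon$ with respect to $d_\infty$. Its $j$th term is the contribution of the Monte Carlo error made $j$ iterations earlier.

## 4 Application to a three-state model

Let $\mathsf X=\{0,1,2\}$, let $v$ be the function with values $(-200,0,1)$, and define
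$$K(0,\cdot)=K(1,\cdot)=(\tfrac23,\tfrac16,\tfrac16),\qquad K(2,\cdot)=(\tfrac13,\tfrac13,\tfrac13).$$
For $h\in(0,1/200]$, take $\mu\propto e^v$, $M_t(x,y)\propto K(x,y)e^{v(y)}$, and
$$G_t=e^{(h-1)v}K(e^v)\quad(t<T),\qquad G_T=e^{(h-1)v},$$
all as functions of $x_t$. Let $\mathsf F_t$ be spanned by $1$ and $v(x_t)$, and let $R=205$. We start from the uncontrolled method $V^{(0)}=0$.

**Theorem 4.** *This model satisfies H1–H3 with $\varepsilon=402h$ and absolute constants $\kappa,\Lambda$. Let $T\geq1$ and $N\geq C\log(T+2)$. For $\varepsilon$ below an absolute constant, the following statements hold.*

1. *With probability at least $1-e^{-cN}$, we have $\|V_0^{(i)}-V_0^*\|\geq1$ for all $i\leq cT/\log(1/\varepsilon)$.*
2. *We have $\|\pi^{(i)}-\pi_N\|_{\rm tv}\geq1/2$ for all $i\leq c(T+\log N)/\log(1/\varepsilon)$.*
3. *We have $\mathbb E_{\pi_N}\|V_{T-1}-V^\infty_{T-1}\|\geq c\varepsilon/\sqrt N$.*
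4. *For all sufficiently large $N$, the kernel $\mathcal K_N$ cannot be represented by an almost surely continuous random map. In particular, Assumption A5 of [7] fails.*

*If instead $h=1/200$, then $\tau_N\geq e^{cN}$.*

Hence (7) and the term $\varepsilon/\sqrt N$ in (8) are sharp up to constants, and the threshold $\varepsilon_0$ cannot be removed. The slow start comes from the amplification of errors by regression under an unsuitable design, a classical phenomenon [16]. Here each iteration repairs the design on only $O(\log(1/\varepsilon))$ further time steps.

Logarithmic growth of $N$ is needed even for the regressions to be well posed. At each time in this model, all particles occupy one state with conditional probability at least $3^{-N}$. If $N\leq\frac12\log T$, some regression in a given iteration is therefore singular with probability tending to one as $T\to\infty$.

## A Proofs of Section 2.4

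*Proof of Proposition 1.* By (2), the conditional law of each particle under $V\in\Theta$ dominates $e^{-2R}$ times its conditional law under the zero policy. The output $\mathcal A(\nu^N)$ is a function of the particles alone. Hence $\mathcal K_N(V,\cdot)\geq e^{-2RN(T+1)}\mathcal K_N(0,\cdot)$, which is Doeblin's condition. ∎

## B Proofs of Section 3.1

We decrease $\varepsilon_0$ finitely many times without further mention. If $\tilde\nu\propto e^{-U}\nu$, differentiation along the measures proportional to $e^{-rU}\nu$ produces a covariance, so
$$|\tilde\nu(f)-\nu(f)|\leq\|U\|\,\|f\|/4.\tag{10}$$
Differentiation also gives, for $t<T$,
$$B_tf-B_tg=\int_0^1M_{t+1}^{g+r(f-g)}(f-g)\,\mathrm dr.\tag{11}$$
Thus $B_t$ is non-expansive for both $\|\cdot\|$ and $\|\cdot\|_\infty$.

Write $\nu_t^*=\nu_t^{V^*}$, $P_t^*=P_{\nu_t^*}$ and $M_t^*=M_t^{V_t^*}$. Under $\mathbb P$, the process is Markov with kernels $M_t^*$, and its marginal on $\mathsf E_t$ is $\nu_t^*$. By H1 and (3), the density $\mathrm d\nu_t^V/\mathrm d\omega_t$ lies in $[c,C]$ whenever $\|V_t\|\leq R$.

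Let $(\varphi_{t,j})_j$ be an orthonormal basis of $\mathsf F_t$ in $L^2(\omega_t)$. Assumption H2 gives $\sum_j\varphi_{t,j}^2\leq\Lambda^2$, so $\dim\mathsf F_t\leq\Lambda^2$. Choose a constant $L\geq1$ such that $\nu_t^V(f^2)\geq2L^{-2}\|f\|_\infty^2$ for all $f\in\mathsf F_t$ and $\|V_t\|\leq R$.

Call a design $\nu$ on $\mathsf E_t$ *regular* if $\nu(f^2)\geq L^{-2}\|f\|_\infty^2$ on $\mathsf F_t$. For regular $\nu$ and $\tilde\nu$,
$$\|P_\nu g\|\leq L\|g\|,\qquad\|P_\nu g-P_{\tilde\nu}g\|\leq C\max_j\big|(\nu-\tilde\nu)\big(\varphi_{t,j}(g-P_{\tilde\nu}g)\big)\big|.\tag{12}$$
The first bound holds because $P_\nu$ contracts $L^2(\nu)$ and preserves constants. For the second, put $f=P_\nu g-P_{\tilde\nu}g$. The normal equations give $\nu(f^2)=(\nu-\tilde\nu)(f(g-P_{\tilde\nu}g))$, and the coefficients of $f$ in the basis are at most $\|f\|_\infty$ in absolute value.

For a constant $\delta_0$ chosen in the next lemma, call $\nu$ *good* if it is regular and, when $t<T$,
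$$\|(P_\nu-P_t^*)M_{t+1}^*f\|\leq\delta_0\|f\|,\qquad f\in\mathsf F_{t+1}.$$

**Lemma 1.** *There are constants $\delta_0,\gamma\in(0,1)$ and seminorms on $\mathsf F_t$ with $\|f\|\leq\|f\|_{(t)}\leq C\|f\|$ such that*
$$\|P_\nu B_tf-P_\nu B_tg\|_{(t)}\leq\gamma\|f-g\|_{(t+1)}$$
*whenever $\nu$ is good and $f,g\in\mathsf F_{t+1}$ are within $\delta_0$ of $V_{t+1}^*$ in oscillation.*

*Proof.* For $t\geq1$, the measure $\nu_t^*$ dominates $c$ times the product of its marginals. The remainder, once normalized, has the same marginals. Hence centred functions $u(x_{t-1})$ and $w(x_t)$ of unit norm in $L^2(\nu_t^*)$ satisfy $|\langle u,w\rangle|\leq1-c$. Since $2P_t^*-\mathrm{Id}$ is an isometry, we obtain, as in Buzano's inequality [2],
$$|\langle u,M_t^*P_t^*w\rangle|=\tfrac12\big|\langle u,w\rangle+\langle u,(2P_t^*-\mathrm{Id})w\rangle\big|\leq1-c/2=:\gamma_0.$$
So $M_t^*P_t^*$ multiplies the standard deviation under $\mathbb P$ of a function of $x_t$ by at most $\gamma_0$. Neither $P_t^*$ nor $M_t^*$ increases standard deviations.

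Put $A_t=P_t^*M_{t+1}^*$. On each $\mathsf F_t$, standard deviation and oscillation are equivalent with uniform constants. Regrouping the factors therefore gives
$$\|A_s\cdots A_{t-1}f\|\leq C\gamma_0^{t-s}\|f\|,\qquad f\in\mathsf F_t,\ s\leq t.$$
Define $\|f\|_{(t)}=\max_{s\leq t}\gamma_0^{s-t}\|A_s\cdots A_{t-1}f\|$. These seminorms are equivalent to $\|\cdot\|$ as claimed, and $\|A_tf\|_{(t)}\leq\gamma_0\|f\|_{(t+1)}$.

By (10) and (11), $\|B_tf-B_tg-M^*_{t+1}(f-g)\|\leq\delta_0\|f-g\|$. As $\nu$ is good,
$$\|P_\nu(B_tf-B_tg)-A_t(f-g)\|\leq(1+L)\delta_0\|f-g\|.$$
The lemma follows with $\gamma=(1+\gamma_0)/2$ when $\delta_0$ is small enough. ∎

Let $\mathcal T_t$ consist of the functions $\varphi_{t,j}\varphi_{t,l}$ and, for $t<T$, the functions $\varphi_{t,j}(\mathrm{Id}-P_t^*)M_{t+1}^*\varphi_{t+1,l}$. There are at most $C$ of them, each bounded by $C$. Call a sequence of designs *typical for $V\in\Theta$* if
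$$|(\nu_t-\nu_t^V)(g)|\leq\delta\qquad\text{for all }t\text{ and }g\in\mathcal T_t.$$
By (10) and (12), we can fix $\delta\in(0,1)$ so that typical designs are regular at all times, and good at every time with $\|V_t-V_t^*\|\leq\delta$.

For the constant $C_1$ in the next lemma, let $\mathcal G_t$ be the class of functions
$$\varepsilon^{-1}\varphi_{t,j}(B_tg-f),\qquad g\in\mathsf F_{t+1},\ \|g-V^*_{t+1}\|_\infty\leq C_1\varepsilon,\qquad f\in\mathsf F_t,\ \|f-V_t^*\|_\infty\leq3C_1\varepsilon.$$
These functions are bounded by $4C_1\Lambda$. For a signed measure $\sigma$, put $S_t(\sigma)=\sup_{g\in\mathcal G_t}|\sigma(g)|$.

**Lemma 2.** *There are a constant $C_1\geq2$ and an integer $k\geq\max\{1,c\log(1/\varepsilon)\}$ with the following properties. Let all designs $\nu_t$ be regular, and put $V'=\mathcal A(\nu)$.*

*(a) Let $s\in[0:T+1]$ and suppose that $\nu_t$ is good for $t\geq s$. Then $\|V_t'-V_t^*\|\leq C_1\varepsilon$ for $t\geq s$, and $\|V_t'-V_t^*\|\leq\delta$ for $t\geq s-k$. No truncation occurs at these times.*

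*(b) If all $\nu_t$ and $\tilde\nu_t$ are good and $W'=\mathcal A(\tilde\nu)$, then*
$$\|V_t'-W_t'\|\leq C\varepsilon\sum_{u=t}^T\gamma^{u-t}S_u(\nu_u-\tilde\nu_u).\tag{13}$$

*(c) Under H4, $V'\in\mathcal N$.*

*Proof.* We use backward induction. Each bound is first obtained for the untruncated fit. It places that fit within $1$ of $V_t^*$, so H3 shows that truncation is inactive.

(a) Since $\|B_t\bar V_{t+1}-\bar V_t\|\leq2\varepsilon$, Lemma 1 and (12) give
$$\|V_t'-\bar V_t\|_{(t)}\leq\gamma\|V'_{t+1}-\bar V_{t+1}\|_{(t+1)}+C\varepsilon,\qquad t\geq s.$$
The left side is thus at most $C\varepsilon/(1-\gamma)$. For small $\varepsilon_0$, this keeps the induction within the range of Lemma 1. It proves the first bound and defines $C_1$.

For $t<s$, regularity gives
$$\|V_t'-V_t^*\|\leq L\|V'_{t+1}-V^*_{t+1}\|+(1+L)\varepsilon.$$
So $\|V_t'-V_t^*\|\leq(2L)^{s-t}C_1\varepsilon$ as long as this is at most $\delta$. Take $k$ to be the largest integer with $(2L)^kC_1\varepsilon\leq\delta$.

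(b) Write
$$V_t'-W_t'=P_{\nu_t}(B_tV'_{t+1}-B_tW'_{t+1})+(P_{\nu_t}-P_{\tilde\nu_t})B_tW'_{t+1}.$$
By (a), Lemma 1 applies to the first term. For the second, choose a representative $g$ of $W'_{t+1}$ with $\|g-V^*_{t+1}\|_\infty\leq C_1\varepsilon$, and put $f=P_{\tilde\nu_t}B_tg$. The residual $B_tg-f$ has mean zero under $\tilde\nu_t$ and oscillation at most $2C_1\varepsilon$. Hence $\|f-V_t^*\|_\infty\leq3C_1\varepsilon$. By (12), the second term has oscillation at most $C\varepsilon S_t(\nu_t-\tilde\nu_t)$. Iterating in the seminorms $\|\cdot\|_{(t)}$ yields (13).

(c) Write $V_t'-V_t^*=w_t+r_t$, where $w_t=B_tV'_{t+1}-B_tV^*_{t+1}$ depends only on $x_t$. By H4 and (12), $\|r_t\|\leq(1+L)\varepsilon$. The kernels in (11) dominate $c\lambda_{t+1}$, so $\|w_t\|\leq(1-c)\|w_{t+1}\|+\|r_{t+1}\|$. It follows that $\|V_t'-V_t^*\|\leq C\varepsilon\leq\delta$. ∎

*Proof of Theorem 1.* Set $I_0=\lceil(T+1)/k\rceil$, and call an update typical if its designs are typical for the current policy. By Lemma 2(a) and induction, after $j$ consecutive typical updates the policy is within $\delta$ of $V^*$ at all times $t\geq T+1-jk$. Therefore:

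- any $I_0$ consecutive typical updates take $\Theta$ into $\mathcal N$;
- one typical update takes $\mathcal N$ into $\{V\in\Theta:d_\infty(V,V^*)\leq C_1\varepsilon\}\subset\mathcal N$.

Idealized updates are typical. By (3) and (10),
$$S_t(\nu_t^V-\nu_t^W)\leq C\|V_t-W_t\|.\tag{14}$$
Together with (13), this gives the Lipschitz bound on $\mathcal N$. The set $\mathcal N$ is closed and contains $\bar V$, so Banach's fixed point theorem completes the proof. ∎

## C Proofs of Section 3.2

Write $\Phi_{t,u}=\Phi_u\circ\cdots\circ\Phi_{t+1}$, with $\Phi_{t,t}$ the identity. Let $\|Y\|_{\rm sg}=\inf\{b>0:\mathbb E e^{Y^2/b^2}\leq2\}$ be the sub-Gaussian norm. The first two parts of the next lemma are standard [4, Chapter 7]. We include the argument for particles that are pairs.

**Lemma 3.** *There is a constant $\rho\in(0,1)$ such that the following statements hold for all $V\in\Theta$ and bounded $f$.*

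*(a) If $\zeta^N$ is the empirical measure of $N$ independent draws from any law $\zeta$ on $\mathsf E_t$, then for $u\geq t$,*
$$\|\Phi_{t,u}(\zeta^N)(f)-\Phi_{t,u}(\zeta)(f)\|_{\rm sg}\leq C\rho^{2(u-t)}\|f\|/\sqrt N.$$

*(b) We have $\|(\nu_u^N-\nu_u^V)(f)\|_{\rm sg}\leq C\|f\|/\sqrt N$.*

*(c) If a random signed measure satisfies $\|\sigma(f)\|_{\rm sg}\leq b\|f\|$ for all $f$, then $\mathbb E[S_t(\sigma)^2]\leq Cb^2$.*

*Proof.* (a) Let $Q=Q_{t+1}\cdots Q_u$, $h=Q1$ and $g=Qf/h$. For $u>t$ the intermediate policies cancel, giving
$$Qf=G_te^{V_t}\int f(x_{u-1},x_u)\prod_{r=t+1}^uq_r(x_{r-1},x_r)\lambda_r(\mathrm dx_r),$$
where $q_r=m_rG_r$ for $r<u$ and $q_u=m_ue^{-V_u}$. Each $q_r$ satisfies $\sup q_r\leq C\inf q_r$, and therefore so does $h$.

The function $g$ is the expectation of $f(X_{u-1},X_u)$ for a Markov chain started at $x_t$. Its transition at time $r$ is proportional to $q_r(x,y)$ times a measure in $y$ that does not depend on $x$. Each transition thus has Dobrushin coefficient at most $1-c$, and $\|g\|\leq C\rho^{2(u-t)}\|f\|$. These bounds on $h$ and $g$ are trivial when $u=t$.

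With $\bar g=\zeta(hg)/\zeta(h)$, we have
$$\Phi_{t,u}(\zeta^N)(f)-\Phi_{t,u}(\zeta)(f)=\frac{(\zeta^N-\zeta)(h(g-\bar g))}{\zeta^N(h)}.\tag{15}$$
Hoeffding's inequality proves (a).

(b) Apply (a) conditionally to each term of
$$\nu_u^N-\nu_u^V=\sum_{t=0}^u\big\{\Phi_{t,u}(\nu_t^N)-\Phi_{t,u}(\Phi_t(\nu_{t-1}^N))\big\}.\tag{16}$$

(c) The parameters of $\mathcal G_t$ range over sets of diameter at most $C\varepsilon$ in spaces of dimension at most $\Lambda^2$, and $B_t$ is non-expansive. So the covering numbers of $\mathcal G_t$ in supremum norm satisfy $n(x)\leq\Lambda^2(1+C/x)^{2\Lambda^2}$, uniformly in $\varepsilon$.

Dudley's inequality [17, Theorem 8.1.6] applies to a process whose increments have sub-Gaussian norm at most $2b$ times the distance. It bounds the oscillation of the process by $Cb\{\int_0^{\rm diam}\sqrt{\log n(x)}\,\mathrm dx+y\,{\rm diam}\}$ with probability at least $1-2e^{-y^2}$. Here the integral and the diameter are at most $C$. Adding $|\sigma(g_0)|$ for one $g_0\in\mathcal G_t$ proves (c). ∎

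The next lemma shows that two clouds whose errors are of order $N^{-1/2}$ can be made identical in two steps. The Hellinger argument is taken from [8]. We add Poisson offspring counts to handle weights that depend on the parent's position.

**Lemma 4.** *For $V\in\Theta$ and $t\leq T-2$, there is a seminorm $S_t'$ that depends on $V$ only through $V_t,V_{t+1},V_{t+2}$, satisfies Lemma 3(c), and has the following property. For every $H>0$ there are $\alpha\in(0,1)$ and $N_0$, depending only on $(H,\kappa,\Lambda,R)$, such that if $N\geq N_0$ and the empirical measures $\nu$ of two clouds at time $t$ both satisfy $\sqrt N S_t'(\nu-\nu_t^V)\leq H$, then the two conditional laws of $\xi_{t+2}$ are within $1-\alpha$ in total variation.*

*Proof.* Choose representatives with $\|V_r\|_\infty\leq R$ for all $r$. Let $w$ be a constant multiple of the resampling weight $Q_{t+2}1$ such that $2\leq w\leq C$. To each particle $(Y^n,X^n)$ at time $t+1$, attach a conditionally independent Poisson variable $O^n$ with mean $w(Y^n,X^n)$.

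List each label $n$ exactly $O^n$ times and permute the list uniformly. Given the particles and the length of the list, its entries are independent with probabilities proportional to $w$. We may therefore use its first $N$ entries as ancestors, adding fresh draws if it is too short. On the event $\sum_nO^n\geq N$, the cloud $\xi_{t+2}$ is then generated from $(X^n,O^n)_{n\leq N}$ by a kernel that involves neither the $Y^n$ nor $\xi_t$. By Chebyshev's inequality, this event fails with probability at most $2/N$.

For $z\in\mathsf E_t$ with last coordinate $y$, put
$$g_{x,o}(z)=G_t(z)e^{V_t(z)}m_{t+1}(y,x)e^{-V_{t+1}(y,x)}e^{-w(y,x)}\frac{w(y,x)^o}{o!},\qquad g=Q_{t+1}1.$$
Then $c\leq g\leq C$ and $c2^o/o!\leq g_{x,o}\leq C^{o+1}/o!$. Given a cloud with empirical measure $\nu$, the pairs $(X^n,O^n)$ are independent. Their density with respect to $\lambda_{t+1}$ times counting measure is $q_\nu(x,o)=\nu(g_{x,o})/\nu(g)$. Set $q=q_{\nu_t^V}$ and
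$$S_t'(\sigma)^2=\sum_{o\geq0}\int\frac{\{\sigma(g_{x,o}-q(x,o)g)\}^2}{q(x,o)}\lambda_{t+1}(\mathrm dx).$$
Under the hypothesis of Lemma 3(c), its expectation is at most $b^2\sum_oC^{o+1}/o!\leq Cb^2$.

Since $q_\nu(x,o)-q(x,o)=(\nu-\nu_t^V)(g_{x,o}-q(x,o)g)/\nu(g)$, we have
$$\int(\sqrt{q_\nu}-\sqrt q)^2\leq\int\frac{(q_\nu-q)^2}{q}\leq CS_t'(\nu-\nu_t^V)^2.$$
For the two given clouds, the triangle inequality shows that the affinity $\int\sqrt{q_\nu q_{\tilde\nu}}$ is at least $1-CH^2/N$. For large $N$, the affinity of the $N$-fold products is therefore at least $e^{-2CH^2}$. By the Cauchy–Schwarz inequality, the common part of these products has mass at least $2\alpha:=e^{-4CH^2}/2$. Removing the event $\sum_nO^n<N$ leaves mass at least $\alpha$ when $N\geq2/\alpha$. ∎

**Lemma 5.** *Let $N\geq C$ and $V,W\in\Theta$. The laws of the two particle systems are within $C\sqrt N\,d(V,W)$ in total variation. They also admit a coupling whose empirical measures satisfy*
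$$\mathbb E\sum_{t=0}^TS_t(\nu_t^N-\tilde\nu_t^N)\leq C\,d(V,W).$$

*Proof.* Join $V$ to $W$ in $\Theta$ by finitely many moves of total length $d(V,W)$, each changing one coordinate by at most $N^{-1/2}$. By the triangle inequality and the gluing of couplings, it suffices to treat one move. We therefore assume that $V$ and $W$ differ only at time $s$, with $\Delta=\|V_s-W_s\|\leq N^{-1/2}$. Terms indexed by $s+1$ are omitted if $s=T$.

*Step 1: a drift condition.* Put $\bar S_t=S_t+S_t'$, with $S_t'=0$ for $t>T-2$. For a cloud at time $t$ with empirical measure $\nu$, define
$$\Xi_t=\sqrt N\sum_{u=t}^T\rho^{-(u-t)}\bar S_u\big(\Phi_{t,u}(\nu)-\nu_u^V\big).$$
The triangle inequality gives $\Xi_{t+1}\leq\rho\,\Xi_t+e_{t+1}$, where
$$e_{t+1}=\sqrt N\sum_{u=t+1}^T\rho^{-(u-t-1)}\bar S_u\big(\Phi_{t+1,u}(\nu_{t+1}^N)-\Phi_{t+1,u}(\Phi_{t+1}(\nu_t^N))\big).$$
Lemmas 3 and 4 and Minkowski's inequality give $\mathbb E[e_{t+1}^2\mid\xi_t]\leq C$. In the same way, $\mathbb E[\Xi_0^2]\leq C$. Hence
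$$\mathbb E[\Xi_{t+1}\mid\xi_t]\leq\rho\,\Xi_t+C,\qquad\max_t\mathbb E[\Xi_t^2]\leq C.\tag{17}$$
Write $\tilde\Xi_t$ for the corresponding quantity in the $W$-system. For $t\geq s+1$, equations (2) and (3) show that $\Xi_t$ and $\tilde\Xi_t$ are the same function of the respective clouds, and that the transitions out of time $t$ agree.

*Step 2: coalescence after time $s+1$.* Let $t\geq s+1$ and $y_t=\Xi_t+\tilde\Xi_t$. By (17), the conditional mean of $y_{t+2}$ is at most $\rho y_t+C_2$ for a constant $C_2\geq1$. Set $H=2C_2/(1-\rho)$, take $\alpha$ from Lemma 4, and put $b=2C_2/\alpha$. Following [6], define
$$\mathcal D_t=\mathbf 1\{\xi_t\neq\tilde\xi_t\}(b+y_t).$$
Starting at time $s+1$, advance the systems in blocks of two steps, followed by a single step if one remains. Equal clouds move together. For unequal clouds, couple the endpoints of the block maximally and draw the intermediate clouds from their conditional laws.

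Suppose that the clouds differ at the start $t$ of a block. If $y_t\geq H$, the conditional mean of $\mathcal D_{t+2}$ is at most
$$b+\frac{1+\rho}2y_t\leq\frac{b+(1+\rho)H/2}{b+H}\,\mathcal D_t.$$
If $y_t<H$, Lemma 4 bounds it by
$$(1-\alpha)b+\rho y_t+C_2=(1-\alpha/2)b+\rho y_t.$$
Thus $\mathbb E\mathcal D_{t+2}\leq(1-c)\mathbb E\mathcal D_t$ in both cases. Also $\mathbb E\mathcal D_{t+1}\leq C\,\mathbb E\mathcal D_t$ by (17). Since $\sqrt N S_t(\nu_t^N-\tilde\nu_t^N)\leq\mathcal D_t$ for every $t\geq s+1$, we conclude that
$$\sqrt N\,\mathbb E\sum_{t\geq s+1}S_t(\nu_t^N-\tilde\nu_t^N)\leq C\,\mathbb E\mathcal D_{s+1}.\tag{18}$$

*Step 3: the perturbation.* Run the systems identically before time $s$. At times $s$ and $s+1$, the conditional likelihood ratio of each particle lies in $[e^{-\Delta},e^\Delta]$ and has mean one. Its second moment is therefore at most $1+3\Delta^2$. The likelihood ratio $\ell$ of the two entire systems consequently satisfies
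$$\mathbb E[(\ell-1)^2]\leq(1+3\Delta^2)^{2N}-1\leq CN\Delta^2.$$
This proves the total variation bound.

Given the common past, couple $(\xi_s,\xi_{s+1})$ maximally with its counterpart, and let $E$ be the event that they differ. Any non-negative function $Y$ of the first system up to time $s+1$ satisfies
$$\mathbb E[\mathbf 1_EY]=\mathbb E[(1-\ell)_+Y]\leq C\sqrt N\Delta\,\mathbb E[Y^2]^{1/2}.$$
The same bound holds for the second system by symmetry. With (17), this gives $\mathbb E\mathcal D_{s+1}\leq C\sqrt N\Delta$. Finally, (14) gives
$$\sqrt N S_s(\nu_s^N-\tilde\nu_s^N)\leq\mathbf 1_E(\Xi_s+\tilde\Xi_s+C),$$
whose mean is also at most $C\sqrt N\Delta$. Combining these estimates with (18) proves the lemma. ∎

*Proof of Theorem 2.* By Lemma 3(b), an update from any policy fails to be typical with probability at most $p=C(T+1)e^{-cN}$. The two properties listed in the proof of Theorem 1, together with Lemma 2(c), give
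$$\pi^{(i)}(\mathcal N^c)\leq(T+1)p,\qquad i\geq J.\tag{19}$$
Indeed, it suffices that the last $\min(i,I_0)\leq T+1$ updates be typical. By Proposition 1, the same bound holds for $\pi_N$. The condition $N\geq C\log(T+2)$ lets us absorb fixed powers of $N$ and $T+1$ into $e^{-cN}$.

*Statement 1.* Let $\mathcal W$ be the Wasserstein distance of order one on $(\Theta,d)$, a space of diameter at most $2R(T+1)$. For $V,W\in\mathcal N$, use the coupling of Lemma 5. Outside an event of probability $2p$, both sequences of designs are good. Summing (13) over $t$ gives
$$\mathcal W(\mathcal K_N(V,\cdot),\mathcal K_N(W,\cdot))\leq C\varepsilon\,d(V,W)+4R(T+1)p.$$
Integrate against an optimal coupling of $\pi^{(i)}$ and $\pi_N$, using convexity of $\mathcal W$ and bounding pairs outside $\mathcal N^2$ by the diameter. By (19),
$$\mathcal W(\pi^{(i+1)},\pi_N)\leq C\varepsilon\,\mathcal W(\pi^{(i)},\pi_N)+C(T+1)^2p,\qquad i\geq J.$$
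Hence $\mathcal W(\pi^{(J+i)},\pi_N)\leq2R(T+1)(C\varepsilon)^i+C(T+1)^2p$. The total variation bound in Lemma 5 gives
$$\|\pi^{(J+1+i)}-\pi_N\|_{\rm tv}\leq C\sqrt N\,\mathcal W(\pi^{(J+i)},\pi_N),$$
which proves (6). We may assume that $C\varepsilon\leq\sqrt\varepsilon$. The right side of (6) is then at most $1/4$ for some $i\leq C\{1+\log(N(T+1))/\log(1/\varepsilon)\}$. Adding $J+1$ gives both bounds on $\tau_N$.

*Statement 2.* Let $x_i=\max_t\mathbb E[\|V_t^{(i)}-V_t^\infty\|^2]^{1/2}$. When $V^{(i)}\in\mathcal N$ and the next update is typical, apply (13) with $\tilde\nu=\nu^{V^\infty}$. By (14),
$$S_u(\nu_u^N-\nu_u^{V^\infty})\leq S_u(\nu_u^N-\nu_u^{V^{(i)}})+C\|V_u^{(i)}-V_u^\infty\|.$$
Lemma 3, Minkowski's inequality and (19) yield
$$x_{i+1}\leq C\varepsilon(x_i+N^{-1/2})+2R\sqrt{(T+2)p},\qquad i\geq J.$$
Since $x_J\leq2R$, this proves (8).

*Statement 3.* By (19) and Lemma 2(a), $d_\infty(V,V^*)\leq C_1\varepsilon$ outside an event of probability $(T+2)p$. We use the standard product representation of $Z^N$ (compare [3, 5]). Put $g_t=e^{V_t-V_t^*}$. Then $Q_{t+1}g_{t+1}=g_t$, $g_T=G_Te^{V_T}$ and $\nu_0^V(g_0)=Z/\mu(e^{-V_0})$. So (4) becomes
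$$\frac{Z^N}Z=\prod_{t=0}^T\frac{\nu_t^N(g_t)}{\Phi_t(\nu_{t-1}^N)(g_t)}.$$
Given the past, each factor has mean one and variance at most $(e^{C_1\varepsilon}-1)^2/N$. Successive conditioning proves (9).

The claims for $\pi_N$ follow by letting $i\to\infty$ and using Proposition 1. ∎

## D Proofs of Section 3.3

*Proof of Theorem 3.* Consider one update $V'$ from a deterministic policy $W=W(N)$ that tends to $V^\infty$. Put $U=\sqrt N(V'-F(W))$. This sequence is tight by (13) and Lemma 3. We first show that it has a centred Gaussian limit that does not depend on the choice of $W(N)$.

Let $P_t^\infty$ be the projection under $\nu_t^{V^\infty}$, and let $(e_{t,j})_j$ be an orthonormal basis of $\mathsf F_t$ for that measure. Put $r_t=(\mathrm{Id}-P_t^\infty)B_tV^\infty_{t+1}$. With probability tending to one, no truncation occurs. The decomposition in the proof of Lemma 2(b), identity (11) and convergence of the Gram matrices give
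$$U_t=P_t^\infty M_{t+1}^{V^\infty_{t+1}}U_{t+1}+\sum_je_{t,j}\sqrt N(\nu_t^N-\nu_t^W)(e_{t,j}r_t)+o_p(1),\tag{20}$$
without the first term when $t=T$. Here we have replaced the deterministic residual of $F(W)$ by its uniform limit $r_t$, which Lemma 3(b) permits.

Expand the sampling errors in (20) using (16) and (15). The functions $h$ and $g$ in (15) converge uniformly, while $\bar g$ and the denominator converge in probability to constants. Up to $o_p(1)$, any linear functional of $U$ therefore equals
$$\sum_{t=0}^T\sqrt N\{\nu_t^N-\Phi_t(\nu_{t-1}^N)\}(f_t),$$
for bounded functions $f_t$ determined by $V^\infty$ and the functional. Given the past, the $t$th term is a normalized sum of bounded, centred, independent variables. Its conditional variance converges in probability to the variance of $f_t$ under $\nu_t^{V^\infty}$. Its conditional characteristic function thus converges in probability to that of a fixed centred Gaussian law. Conditioning successively proves the claim. The choice $W=V^\infty$ identifies the limiting covariance as $\Gamma$.

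Now let $V\sim\pi_N$ and let $V'$ be its update. Both $Y=\sqrt N(V-V^\infty)$ and $Y'=\sqrt N(V'-V^\infty)$ have the same law, and these laws are tight by Theorem 2. Truncation is inactive near $V^\infty$, so $F$ is smooth there and
$$Y'=DY+\sqrt N(V'-F(V))+o_p(1).$$
By the claim, the characteristic function $\chi$ of any subsequential limit satisfies
$$\chi(z)=\chi(D^\top z)\exp(-z^\top\Gamma z/2).$$
Iterating this identity and using $D^j\to0$ identifies the limit. ∎

## E Proofs of Section 4

*Proof of Theorem 4.* Assumptions H1 and H2 hold with $\lambda_t$ uniform for $t\geq1$. Substitution in (1) gives, for $u$ a function of one state,
$$B_t(v-u)=(1-h)v-\log K(e^u)\quad(t<T),\qquad B_Tf=(1-h)v.$$
Thus $V_t^*=v-u_t$, with $u_T=hv$ and $u_t=hv+\log K(e^{u_{t+1}})$. The log-ratio of the two distinct rows of $K$ has oscillation $\log4$, and a common tilt does not change this. Differentiating $\log K(e^{ru})$ in $r$ and using (10) gives $\|\log K(e^u)\|\leq\|u\|/2$. Hence $\|u_t\|\leq2h\|v\|=402h$, which proves H3.

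*The update.* Write $V_t=(1-a_t)v$, so that initially $a_t=1$. Up to a constant, $\log K(e^{av})=\beta(a)\mathbf 1_{\{2\}}$, where
$$\beta(a)=\log\frac{2+2y}{4+y},\qquad y=e^{200a}(1+e^a).$$
For $a\geq0$ and $x=200a$, we have $\beta(a)\geq\log\{(1+2e^x)/(2+e^x)\}$. This lower bound vanishes at $x=0$. Its derivative $3/(5+4\cosh x)$ is positive, and exceeds $1/4$ on $[0,1]$. Therefore
$$\tfrac14\min(200a,1)\leq\beta(a)\leq\min(Ca,\log2).\tag{21}$$

If a design gives masses $q_0,q_1,q_2$ to the three values of $x_t$, the least squares slope of $\mathbf 1_{\{2\}}$ on $v$ is
$$s(q)=\frac{201q_0q_2+q_1q_2}{200^2q_0q_1+201^2q_0q_2+q_1q_2}\in[0,1].$$
Write $s_t$ for this slope under $\nu_t^N$. The update is
$$a_T'=h,\qquad a_t'=h+\beta(a'_{t+1})s_t,\tag{22}$$
except that $a_t'=1$ when the design at time $t$ is singular. So the coefficients always lie in $[h,1]$, and rescaling never occurs.

By (3), the $x_t$-marginal of $\nu_t^V$ is proportional to $p_te^{a_tv}$, where $p_t$ is a convex combination of the rows of $K$ that does not depend on $V$. Let $\sigma_t(a_t)$ be its slope. This is an average of $0$, $1/201$ and $1$, with weights proportional to fixed positive multiples of $e^{-200a_t}$, $e^{-199a_t}$ and $e^{a_t}$. Its derivative is the covariance of two strictly increasing sequences, and is thus positive. Compactness gives
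$$c\leq\sigma_t'\leq C\quad\text{on }[0,1].$$
The entries of $p_t$ lie in $[1/6,2/3]$, and $p_t(2)\leq p_t(0)$. Hence
$$\sigma_t(a)\geq\frac1{1+8\cdot201^2e^{-25}}\geq\frac34\quad\Big(a\geq\frac18\Big),\qquad\sigma_t(a)\leq\frac1{201}+\frac{e^{201a}}{200^2}\leq\frac3{400}\quad\Big(a\leq\frac3{200}\Big).\tag{23}$$
For $a_t\in[0,1]$, these marginals lie in a compact subset of the open simplex, near which $s$ is Lipschitz. Lemma 3(b) therefore gives, conditionally on the current policy,
$$\Pr\big(\nu_t^N\text{ is singular or }|s_t-\sigma_t(a_t)|>x\big)\leq Ce^{-cNx^2},\qquad0<x\leq1.\tag{24}$$

*Statement 1.* By (23) and (24), with probability at least $1-C(T+1)^2e^{-cN}$ the following holds throughout the first $T$ iterations: no design is singular, and $s_t\geq1/2$ whenever $a_t\geq1/8$. At such times $t<T$, (21) and (22) give $a_t'\geq\min(2a'_{t+1},1/8)$.

Put $l=\lceil\log_2(1/h)\rceil$. If $a_t\geq1/8$ for all $t\leq m$, then $a_m'\geq h$ implies $a_t'\geq1/8$ for all $t\leq m-l$. By induction, $a_0^{(i)}\geq1/8$ for $i\leq T/l$. For these $i$, we have $\|V_0^{(i)}-V_0^*\|\geq201/8-\varepsilon\geq1$.

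*Statement 2.* For $i\leq cT/\log(1/\varepsilon)$, the claim follows from Statement 1 and $\pi_N(\mathcal N)\geq1-e^{-cN}$. It remains to treat $i\leq c\log N/\log(1/\varepsilon)$.

The idealized update of $a=a_{T-1}$ is $g(a)=h+\beta(h)\sigma_{T-1}(a)$. For small $\varepsilon$, we have $c\varepsilon\leq g'\leq1/2$ on $[0,1]$, and the fixed point satisfies $a^\infty\leq1/2$. Its $i$th iterate therefore satisfies
$$g^{i}(1)-a^\infty\geq\tfrac12(c\varepsilon)^i\geq\tfrac12N^{-1/4}.$$
By (24), $\mathbb E|a^{(i+1)}-g(a^{(i)})|\leq C/\sqrt N$. As $g$ is a contraction, $\mathbb E|a^{(i)}-g^i(1)|\leq C/\sqrt N$ for all $i$, and $\mathbb E_{\pi_N}|a-a^\infty|\leq C/\sqrt N$. Markov's inequality now gives $\|\pi^{(i)}-\pi_N\|_{\rm tv}\geq1-CN^{-1/4}\geq1/2$.

*Statement 3.* Given the past, the positions at time $T-1$ are independent, with a common law in a fixed compact subset of the open simplex. The covariance argument above shows that the gradient of $s$ along the simplex does not vanish there. By the central limit theorem, the delta method and compactness, there is $c>0$ with the following property for all $N\geq C$ and $x\in\mathbb R$: with conditional probability at least $1/2$, the design is non-singular and $|s_{T-1}-x|\geq c/\sqrt N$.

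The design at time $T$ is singular with probability at most $1/4$. Taking $x=\sigma_{T-1}(a^\infty)$ in (22) gives $\mathbb E|a'_{T-1}-a^\infty|\geq c\beta(h)/\sqrt N$. The claim follows from (21) and invariance of $\pi_N$.

*Statement 4.* The output $\mathcal A(\nu^N)$ takes finitely many values. A continuous random map representing $\mathcal K_N$ would almost surely take values in this finite set on a countable dense subset of $\Theta$, and hence on all of $\Theta$. Since $\Theta$ is connected, the map would be constant. Then $\pi^{(1)}=\pi_N$, which contradicts Statement 2 for large $N$.

*The case $h=1/200$.* Now $1/4\leq\beta(h)\leq\log2$. Suppose that the designs at times $T-1$ and $T$ are non-singular and that $|s_{T-1}-\sigma_{T-1}(a_{T-1})|\leq1/400$. By (22) and (23), the update of $a_{T-1}$ then preserves each of the intervals $[0,3/200]$ and $[1/8,1]$. By (24), each interval is left with probability at most $Ce^{-cN}$ per iteration. After decreasing $c$, chains started in the two intervals remain more than $1/2$ apart in total variation for $e^{cN}$ iterations. Hence $\tau_N\geq e^{cN}$. ∎
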